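# Serving Content with Unknown Demand When Every Fetch Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ servers, each of which stores $d$ of $m=\alpha n$ content-types and serves one request at a time, without preemption. The adaptive policies of Moharir, Ghaderi, Sanghavi and Shakkottai may copy content at every arrival. We charge for every such fetch, as well as for every deferred request, and ask what it costs not to know the demand.

Assume Poisson requests at a known load $\rho<1$, fix $\delta\in(0,1)$, and let $d\ge C\alpha\ln d$ for a large constant $C$. For large $n$, we give one policy whose expected cost, for every popularity vector, is at most that of the best policy that knows the demand and has $(1-\delta)d$ slots per server, plus $4nd$. This holds over any block of constant demand of length up to $e^{cn}$. For Zipf demand and large $d$, the optimal cost per request in long blocks is $(\lambda_m/k)^{(1+o(1))k}$, where $\lambda_m$ is the smallest request rate and $k=(1-\rho)d/\alpha$. For arbitrary sequences with at most $(1-\epsilon)n$ simultaneous requests, and under the same storage condition, a storage factor $\Theta(\epsilon^{-1}\ln\epsilon^{-1})$ is necessary and sufficient for a deterministic policy to compete with a clairvoyant, fully pooled system.

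## I. Introduction

A content delivery system built from many small servers differs from one large cache in a basic way. While a server is busy, nothing that it stores is available to other users. Placement and routing therefore have to be designed together, usually without knowing which content will be popular.

Moharir, Ghaderi, Sanghavi and Shakkottai [1] posed this problem in the high-dimensional regime, where the catalog grows in proportion to the number of servers. For Zipf demand with exponent above one, their adaptive policy MYOPIC defers order-wise fewer requests than any policy that first learns and then fixes the placement. They also identified the optimal policy for known demand, GENIE. The gap between MYOPIC and GENIE bounds the cost of unknown demand, which they left undetermined.

Both policies keep content available by making a new copy when an idle copy is taken into use. The analysis in [1] bounds the fetches from the back-end server, but does not count copies between front-end servers. Yet a copy moves as much data as a request does. We therefore ask two questions. *If every fetch is counted, how well can any policy perform? How much of this performance requires knowledge of the demand?*

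We answer both when each server has a large constant number $d$ of storage slots. This is the regime of Leconte, Lelarge and Massoulié [3], [4], in which storage is cheap compared with bandwidth. The best earlier estimate that we know for non-preemptive service is the mean-field calculation in [4]. It predicts that random routing with optimized replication loses a fraction $\rho^{(1+o(1))d/\alpha}$ of the requests.

### A. Contributions

**Modeling Contribution:** We measure cost by deferred requests plus all fetches. Our benchmark is the best adaptive policy that knows the demand. Popularities and the service time distribution are arbitrary.

**Analytical Contributions:** Let $d\ge C\alpha\ln d$ and let $n$ be large. The first three results concern Poisson demand at load $\rho<1$.

1. We bound the cost of every policy from below by an explicit function of the demand and of $(1-\rho)nd$, the storage on idle servers (Theorem 1).
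2. A policy that knows only the load, called RESERVE, meets this bound up to an arbitrarily small fraction of the storage. It pays an additional $O(nd)$ per block of constant demand of length up to $e^{cn}$ (Theorem 2, Corollary 1).
3. For Zipf demand this identifies the exponent of the optimal cost per request in long blocks as $d\to\infty$ (Corollary 2). The cost is $d^{-(1+o(1))(1-\rho)d/\alpha}$ for $\beta<1$, and $n^{-(1+o(1))(\beta-1)(1-\rho)d/\alpha}$ for $\beta>1$.
4. For adversarial demand below full load, we determine the order of the extra storage that a deterministic policy needs in order to compete with a clairvoyant pooled system (Theorems 3 and 4).

These results do not cover small $d$, and in particular not the case $d=1$ analyzed in [1].

### B. Organization and Basic Notations

Section II gives the model and Section III the results. Proofs are in Section IV. Section V discusses earlier work, including the sources of the techniques we use.

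We write $\mathrm{Poi}(\mu)$ for a Poisson variable with mean $\mu$, and $x^+=\max\{x,0\}$. The binary entropy and relative entropy, in nats, are $\mathrm{Ent}(u)$ and $\mathrm{KL}(\theta\|x)$. In a bipartite graph, $e(S,U)$ is the number of edges between $S$ and $U$.

## II. Setting and Model

### A. Server and Storage Model

There are $n$ front-end servers and $m=\alpha n$ content-types, where $\alpha\ge1$. Each server has $d$ slots, and a slot holds one type. Writing a type into a slot is a *fetch*, whatever the source of the copy. As in [1], fetches are instantaneous. The placement at time $0$ is free.

### B. Service Model

An arriving request is either assigned to an idle server that stores its type, or *deferred* to a back-end server. An assigned request occupies its server until it ends and is never moved. A policy learns a service time only when the service ends.

The *cost* over an interval is the number of deferred requests plus the number of fetches. A request is *active* from its arrival until its service time has elapsed, whether or not it was deferred. Thus the set of active requests does not depend on the policy.

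### C. Content Request Model

We use the Block Change Model of [1], without the Zipf and exponential assumptions.

**Assumption 1.** The system starts with no requests, and time is divided into blocks. Within a block, the types are requested according to independent Poisson processes with rates $\lambda=(\lambda_1,\dots,\lambda_m)$. The rates may differ between blocks and are arbitrary subject to $\sum_i\lambda_i=\rho n$, where $0<\rho<1$. Service times are independent copies of a positive variable $\xi$ with mean $1$.

Put $\psi(w)=\mathbb E(\xi-w)^+=\int_w^\infty\mathbb P(\xi>u)\,du$. This tends to $0$ as $w\to\infty$.

A *genie-aided policy* is any non-anticipative policy that knows the blocks, the rates and the law of $\xi$. It may randomize, defer voluntarily and fetch at any time. It may also begin each block with any placement at no charge.

### D. Scaling Regime

**Assumption 2.** We have $d\ge3$ and $d\ge C\alpha\ln d$, where $C$ is a sufficiently large constant.

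In Theorems 1 and 2 and Corollary 1, the constants $C$, $T_0$ and $c$ depend only on $\rho$, the law of $\xi$ and an accuracy parameter $\delta\in(0,1)$. All results hold for fixed $\alpha$ and $d$ and all sufficiently large $n$, uniformly in the rates.

## III. Main Results and Discussion

### A. A Lower Bound for Genie-Aided Policies

For $B>0$ define
$$
\pi_\lambda(B)=\max_{k\in\mathbb Z_+^m:\ \sum_i k_i\ge B}\ \min_i\ \mathbb P\big(\mathrm{Poi}(\lambda_i)\ge k_i\big).
$$
Suppose $B$ copies are divided among the types so that all types are about equally likely to exhaust their share. Then $\pi_\lambda(B)$ is that probability. It is nonincreasing in $B$. Let
$$B_*=(1-\rho)nd .$$

**Theorem 1.** *Under Assumptions 1 and 2, the expected cost of any genie-aided policy over a block of length $T$ with rates $\lambda$ is at least*
$$n\,(T-T_0)\,\pi_\lambda\big((1+\delta)B_*\big).$$

The reason is that a short burst of requests can use only the copies on servers that are idle, or about to become idle.

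### B. Meeting the Bound without Knowing the Demand

Our policy is built from two instances of the following component.

A *$(K,H)$-pool* on $N$ servers is an online placement and routing rule with three properties.

- It serves every request sent to it while it holds fewer than $K$ requests.
- It divides its requests into consecutive *epochs*, and makes at most $Nd$ fetches in each.
- In each completed epoch $\sum_i\mathrm{peak}_i\ge H$. Here $\mathrm{peak}_i$ is the largest number of type-$i$ requests in the pool just after an arrival of that epoch.

Call a pair $(\kappa,\theta)$ *achievable* if there is a constant $C_0$ with the following property. For every $d\ge 3$ and all large $N$, there is a $(\lfloor\kappa N\rfloor,H)$-pool with
$$H=\theta Nd-C_0(N+m)\ln d,$$
provided that $H>0$. The pool must use polynomial time per event and at most $C_0\ln d$ fetches per request.

**Proposition 1.** *There is an absolute constant $a>0$ such that, for every $\epsilon\in(0,1/4]$:*

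*(i) the pair $\big(1-\epsilon,\ a\epsilon/\ln(1/\epsilon)\big)$ is achievable;*

*(ii) the pair $(\kappa,\,1-\epsilon)$ is achievable for some $\kappa=\kappa(\epsilon)>0$.*

A pool can thus use nearly all of its bandwidth, or nearly all of its storage. RESERVE runs one pool of each kind.

Set $\epsilon=\delta(1-\rho)/10$. The *main pool* has $N_1=\lceil(\rho+3\epsilon)n\rceil$ servers and is of kind (i). The *reserve pool* has the other $N_2$ servers and is of kind (ii). By Assumption 2, their parameters satisfy
$$
K_1\ge(\rho+\epsilon)n,\qquad H_1\ge c_1nd,\qquad K_2\ge\nu n,\qquad H_2\ge(1-\rho-5\epsilon)nd, \tag{1}
$$
where $c_1,\nu>0$ depend only on $\rho$ and $\delta$.

The main pool should carry the routine traffic, so that the reserve pool stays almost idle and ready for bursts. To separate the two kinds of traffic, the policy keeps a set $Q$ of *tickets*, initially empty.

> **RESERVE.** On the arrival of a request for type $i$:
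>
> 1. If $K_1$ requests are in service in total, defer the request.
> 2. Otherwise give it the ticket $(i,j)$, where $j\ge1$ is the least index such that no request in service holds $(i,j)$. Then:
>    - If $(i,j)\in Q$, send the request to the main pool.
>    - Else, if the reserve pool holds fewer than $K_2$ requests, send it there.
>    - Else, raise an *alarm*. Send the request to the main pool, and add to $Q$ its ticket and all tickets held in the reserve pool. If now $|Q|>H_1/4$, *reset* $Q$ to the empty set.

The policy is not told the rates, the block boundaries or the law of $\xi$.

**Theorem 2.** *Under Assumptions 1 and 2, there is $c>0$ such that the expected cost of RESERVE over any block of length $T\le e^{cn}$ with rates $\lambda$ is at most*
$$nT\,\pi_\lambda\big((1-\delta)B_*\big)+3nd .$$
*With probability tending to one, it defers no request in the block.*

Theorems 1 and 2 together give our main result.

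**Corollary 1.** *Under Assumptions 1 and 2, run RESERVE with $d$ slots per server and parameter $\delta/2$. Let $\mathcal A$ be any genie-aided policy with at most $(1-\delta)d$ slots per server. For every rate vector and every block of length at most $e^{cn}$,*
$$\mathbb E\,\mathrm{Cost}^{\mathrm{RESERVE}}\le\mathbb E\,\mathrm{Cost}^{\mathcal A}+4nd .$$

Knowledge of the demand is therefore worth at most a $\delta$ fraction of the storage, together with four rewrites of the storage per block.

**Remark 1.** An additive term of order $n$ is unavoidable. Let a block put all of its demand on one uniformly random type. At the start of the block, a policy that does not know the demand has at most $d/\alpha$ copies of this type on average. One time unit later, $\Theta(n)$ requests for it are active.

**Corollary 2.** *Under Assumption 1, let $\lambda_i\propto i^{-\beta}$ with $\beta>0$, and put $k=(1-\rho)d/\alpha$. Fix $\delta\in(0,1)$ and take $d$, and then $n$, sufficiently large. Over a block of length $T\le e^{cn}$, every genie-aided policy has expected cost at least*
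$$n(T-T_0)(\lambda_m/k)^{(1+\delta)k}.$$
*With the same storage, RESERVE with parameter $\delta/2$ has expected cost at most*
$$nT(\lambda_m/k)^{(1-\delta)k}+3nd .$$

For $\beta<1$ we have $\lambda_m=\Theta(1)$, so the optimal cost per request in long blocks is $e^{-(1+o(1))k\ln k}$. The estimate in [4] for random routing is $e^{-\Theta(k)}$, so coordinated routing changes the order of the exponent. For $\beta>1$ we have $\lambda_m=\Theta(n^{1-\beta})$, so the constant $d$ determines the exponent of $n$.

### C. Arbitrary Request Sequences

We now drop Assumption 1. A sequence of requests, with arbitrary types, arrival times and service times, is *$\epsilon$-admissible* if at most $(1-\epsilon)n$ requests are ever active at once.

Let $\mathrm{OPT}_h$ be the least cost at which $h$ servers with one slot each can handle the sequence, given the whole sequence in advance. This system is fully pooled, because every stored copy has its own bandwidth.

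**Theorem 3.** *Let $\epsilon\in(0,1/4]$, and let Assumption 2 hold with $C=C(\epsilon)$. Put $h=\lfloor a\epsilon nd/(6\ln(1/\epsilon))\rfloor$. There is a deterministic online policy which, on every $\epsilon$-admissible sequence, defers no request and makes at most $(nd/h)\,\mathrm{OPT}_h+nd$ fetches.*

**Theorem 4.** *Let $\epsilon\in(0,1/4]$, $d\ge\alpha\epsilon^{-1}\ln(1/\epsilon)$ and $h\ge8\epsilon nd/\ln(1/\epsilon)$. For every deterministic online policy, there are $\epsilon$-admissible sequences with $\mathrm{OPT}_h=0$ on which its cost is arbitrarily large.*

The storage factor $nd/h=\Theta(\epsilon^{-1}\ln\epsilon^{-1})$ in Theorem 3 is thus of the best possible order. The theorem also applies to the Continuous Change Model of [1]. For $\epsilon<1-\rho$, that model produces an $\epsilon$-admissible sequence with high probability over any subexponential horizon.

## IV. Proofs of Main Results

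### A. Poisson Estimates

We use the standard bounds $\mathbb P(\mathrm{Poi}(\mu)\ge\ell)\le e^{(e-1)\mu-\ell}$ and, for integers $\ell\ge1$,
$$\mathbb P(\mathrm{Poi}(\mu)\ge\ell)\le\mu^\ell/\ell!\le(e\mu/\ell)^\ell .$$

**Lemma 1.** *Let $B>0$ and $0<\sum_i\lambda_i\le n$.*

*(a) If $\sum_i\ell_i\le B$, then $\pi_\lambda(B)\le\max_i\mathbb P(\mathrm{Poi}(\lambda_i)\ge\ell_i)$.*

*(b) There are integers $\ell_i\ge1$ with $\sum_i\ell_i<B+m$ and $\mathbb P(\mathrm{Poi}(\lambda_i)\ge\ell_i)\le\pi_\lambda(B)$ for all $i$.*

*(c) For $p,\epsilon\in(0,1]$ there is $A=A(p,\epsilon)$ such that*
$$\pi_\lambda\big((1+\epsilon)B+A(n+m)\big)\le\epsilon\,\pi_{p\lambda}(B).$$

*Proof.* (a) Any vector $k$ with $\sum_ik_i\ge B$ has $k_i\ge\ell_i$ for some $i$.

(b) We have $0<\pi_\lambda(B)<1$. Let $\ell_i$ be the least integer whose tail probability is at most $\pi_\lambda(B)$. All tail probabilities of the vector $(\ell_i-1)_i$ exceed $\pi_\lambda(B)$, so its sum is less than $B$.

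(c) Let $j_i$ be the integers given by (b) for the rates $p\lambda$. Choose $A_0>e$ so large that $(e/A_0)^\epsilon\le p$ and $(e/A_0)^{A_0}\le\epsilon/e$. Put $v_i=\lceil\epsilon j_i+A_0(\lambda_i+1)\rceil$. Then
$$
\begin{aligned}
\mathbb P(\mathrm{Poi}(\lambda_i)\ge j_i+v_i)&\le\frac{\lambda_i^{j_i}}{j_i!}\cdot\frac{\lambda_i^{v_i}}{v_i!}\\
&\le\mathbb P(\mathrm{Poi}(p\lambda_i)=j_i)\,e^{\lambda_i}p^{-j_i}(e/A_0)^{v_i}\le\epsilon\,\pi_{p\lambda}(B).
\end{aligned}
$$
Also $\sum_i(j_i+v_i)\le(1+\epsilon)B+(A_0+3)(n+m)$. Now apply (a). ∎

### B. Proof of Theorem 1

We divide the block into short windows, and compare the bursts in each window with the copies that can serve them. We then account for the servers that a policy can free by deferring requests.

Put
$$\epsilon=\delta(1-\rho)/10,\qquad p=\mathbb E\min\{\xi,\epsilon\},\qquad B=(1-\rho+3\epsilon)nd .$$
Let $\pi=\pi_{p\lambda}(B)$, and let $(k_i)$ attain the maximum in its definition. Apply Lemma 1(a) with $\ell_i=2\lambda_i+(B-2n)/m$. With Assumption 2, this gives
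$$\pi\le e^{-(B-2n)/m}\le\epsilon/d. \tag{2}$$

Divide the block into windows of length $\epsilon$. A request *spans* a window if it arrives before the window and is active at its end. A server is *blocked* in the window if it serves a spanning request.

Fix a window. Let $Y_i$ be the number of unblocked servers that store type $i$ at its start. Let $X_i$ be the number of type-$i$ requests that arrive in the window and are active at its end. Then $X_i\sim\mathrm{Poi}(p\lambda_i)$. The variable $Y_i$ is determined by earlier requests, their service times and the policy's randomness, so it is independent of $X_i$.

Those of the $X_i$ requests that are served occupy distinct unblocked servers. Each of these servers either stored $i$ at the start of the window or fetched it during the window. Type $i$ therefore costs at least $(X_i-Y_i)^+$ in the window, and
$$\mathbb E(X_i-Y_i)^+\ge\mathbb P(X_i\ge k_i)\,\mathbb E(k_i-Y_i)^+\ge\pi\,(k_i-\mathbb EY_i).$$

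Let $V$ count the spanning requests that arrived in the block, and let $V'$ count those among them that were deferred. Then $\sum_iY_i\le d(n-V+V')$.

Choose $w$ with $\psi(w)\le\epsilon$. If the window begins at a time $t\ge w$ after the start of the block, then
$$\mathbb EV=\rho n\big(\psi(\epsilon)-\psi(t+\epsilon)\big)\ge(\rho-2\epsilon)n .$$
The expected cost of such a window is thus at least $\pi(\epsilon nd-d\,\mathbb EV')$. With $T_0=w+1$, the block contains at least $(T-T_0)/\epsilon$ such windows.

A request with service time $\xi$ spans at most $\xi/\epsilon$ windows, and the decision to defer it is independent of $\xi$. Hence the sum of $\mathbb EV'$ over all windows is at most $\mathbb E\,\mathrm{Cost}/\epsilon$. We may assume that the expected cost is finite. Summing over windows gives
$$\mathbb E\,\mathrm{Cost}\ge\pi nd\,(T-T_0)-(\pi d/\epsilon)\,\mathbb E\,\mathrm{Cost}.$$
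For $T\ge T_0$, (2) now yields $\mathbb E\,\mathrm{Cost}\ge\pi n(T-T_0)$. For $T<T_0$ there is nothing to prove.

Finally, Assumption 2 gives
$$(1+\epsilon)B+A(n+m)\le(1-\rho+6\epsilon)nd\le(1+\delta)B_* .$$
So $\pi\ge\pi_\lambda((1+\delta)B_*)$ by Lemma 1(c). ∎

### C. Proof of Proposition 1

A *layout* is a simple bipartite graph between $M$ *bundles* and the servers, in which each bundle has degree $r$ and each server has degree at most $d$. Each edge is a slot. *Labelling* a bundle with a type writes that type into its $r$ slots.

Suppose that each request is addressed to a bundle. The layout is *$(b,K)$-nonblocking* if a polynomial-time online rule can always assign the request to an idle neighbor of that bundle, without moving other requests. This is required whenever, counting the new request, each bundle has at most $b$ requests and there are at most $K$ in total.

The proof has three steps.

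1. Two expansion properties make a layout nonblocking (Lemma 2).
2. Random layouts have these properties (Lemma 3).
3. A marking rule turns a nonblocking layout into a pool.

The routing rule in Lemma 2 adapts the reservation method of [10], [11].

**Lemma 2.** *Let $b,g,s\ge1$ be integers with $b+g\le r$. A layout is $(b,K)$-nonblocking if the following hold for all sets $S$ of bundles and all sets $U,W$ of servers.*

- *(P1) If $|S|=s$ and $|U|\le K+bs$, then $e(S,U)<(b+g)s$.*
- *(P2) If $1\le|S|\le s$ and $|W|\le b|S|$, then $e(S,W)<(r-g)|S|$.*

*Proof.* A bundle *holds* a neighboring server if that server is serving one of its requests or has been set aside for it. No server is held by two bundles. Let $U$ be the set of held servers, and call the other servers *free*. Let $f(v)$ be the number of neighbors of $v$ that are held by other bundles.

The rule keeps a set $P$ of *protected* bundles, and maintains three invariants between events.

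- A protected bundle holds exactly $b$ servers. Any other bundle holds only the servers of its own requests.
- A bundle $v$ is protected if and only if $f(v)\ge g$.
- $|P|<s$.

For a bundle that holds $b$ servers, $f(v)\ge g$ is equivalent to $e(v,U)\ge b+g$.

*Events at a protected bundle.* An arrival uses an idle server that the bundle holds. After a departure, the server remains held. The invariants are unaffected.

*Departure from an unprotected bundle.* Free the server. Then, while some $v\in P$ has $f(v)<g$, remove $v$ from $P$ and free its idle servers. No value of $f$ increases, so the invariants hold at the end.

*Arrival at an unprotected bundle.* Fewer than $b+g\le r$ of its neighbors are held, so we can assign the request to a free one. Let $U_0$ and $P_0$ be the sets $U$ and $P$ just after this assignment. At this moment $f(v)\le g$ for every $v\notin P_0$.

Now repeat the following step while some unprotected bundle $w$ has $f(w)\ge g$. Add $w$ to $P$, and give it free neighbors until it holds $b$ servers or has no free neighbor. In the first case $e(w,U)\ge b+g$. In the second case $e(w,U)=r\ge b+g$.

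In the second case we must still complete the holding of $w$. Let $x_v$ be the number of requests of bundle $v$. We seek a matching that gives each $v\in P\setminus P_0$ exactly $b-x_v$ neighbors outside $U_0$. The idle servers in $U\setminus U_0$ already form a partial matching of this kind.

Take a nonempty set $S\subseteq P\setminus P_0$, and note that $|S|\le s$. Let $W$ consist of the servers of the requests of $S$, together with all neighbors of $S$ outside $U_0$. Each $v\in S$ has at most $g$ neighbors outside $W$. So (P2) gives $|W|>b|S|$, and $S$ has more than $\sum_{v\in S}(b-x_v)$ neighbors outside $U_0$.

This is Hall's condition, so augmenting paths complete the matching. They reassign only idle servers, and they leave every matched server matched.

Thus $U$ only grows. After each step, every protected bundle holds $b$ servers and has $e(v,U)\ge b+g$. Since $|U|\le K+b|P|$, (P1) rules out $|P|=s$. The loop therefore ends in fewer than $s$ steps, with the invariants restored. ∎

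**Lemma 3.** *Let $\theta,\phi\in(0,1)$ be rational, let $\kappa,z,\gamma>0$, and put $u=\kappa+\theta z$. Suppose that*

*(a) $u<\theta+\phi\le1$ and $z\,\mathrm{KL}(\theta+\phi\|u)>\mathrm{Ent}(u)$;*

*(b) $\theta z<1-\phi$ and $\mathrm{KL}(1-\phi\|x)\ge(\theta+\gamma)\ln(e/x)$ for all $0<x\le\theta z$.*

*Then for each $d\ge3$ there is an integer $r=O(\ln d)$ such that, for all large $N$, some layout on $N$ servers with $M=d\lfloor N/r\rfloor$ bundles is $(\theta r,\lfloor\kappa N\rfloor)$-nonblocking.*

*Proof.* Let $r$ be the least integer above $C'\ln d$ for which $b=\theta r$ and $g=\phi r$ are integers, where $C'$ is a large constant. Condition (a) survives a small increase of $\kappa$. We may therefore discard fewer than $r$ servers and assume that $r$ divides $N$. Put $s=\lfloor zN/r\rfloor$.

Split the servers into $r$ equal groups, each of which has $M$ slots. Independently for each group, match the bundles to its slots uniformly at random.

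Fix a set $S$ of bundles and a set $W$ of at most $xN$ servers. Let $x_j$ be the fraction of group $j$ that lies in $W$. The contribution of each group to $e(S,W)$ is hypergeometric. By Hoeffding [16, Theorem 4], its moment generating function is at most that of the corresponding binomial. The AM–GM inequality then gives, for $t\ge0$,
$$\mathbb Ee^{t\,e(S,W)}\le\prod_{j=1}^r\big(1+x_j(e^t-1)\big)^{|S|}\le\big(1+x(e^t-1)\big)^{r|S|}.$$
Hence, for $x<y\le1$,
$$\mathbb P\big(e(S,W)\ge yr|S|\big)\le e^{-r|S|\,\mathrm{KL}(y\|x)}. \tag{3}$$

For (P1), it suffices to consider sets $U$ of size $\lfloor uN\rfloor$. By (3) and a union bound, (P1) fails with probability at most
$$\exp\Big(N\Big[\mathrm{Ent}(u)+\frac zr\ln\frac{ed}z-z\,\mathrm{KL}(\theta+\phi\|u)+o(1)\Big]\Big).$$
By (a), this tends to zero if $C'$ is large.

For (P2), fix $\sigma=|S|\le s$ and put $x=b\sigma/N\le\theta z$. There are at most $(ed/x)^\sigma$ choices of $S$ and at most $(e/x)^{b\sigma}$ choices of $W$. We may assume that $\gamma r\ge\ln d+3$. By (3) and (b), the failure probability for this $\sigma$ is at most
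$$\big[d\,(e/x)^{1-\gamma r}\big]^\sigma\le(x/e)^{2\sigma}.$$
Each term is at most $e^{-2\sigma}$ and tends to zero as $N\to\infty$. So the sum over $\sigma$ tends to zero, and Lemma 2 applies. ∎

*Proof of Proposition 1.* We first choose the parameters in Lemma 3. We may take $\epsilon$ rational, at the cost of decreasing it by a factor of at most two.

For (i), put $\eta=\epsilon/8$ and $L=\lceil\ln(e^3/\eta)\rceil$, and take
$$\kappa=1-\epsilon,\qquad\phi=1-\eta,\qquad z=4L,\qquad\theta=\gamma=\frac{\eta}{32L}.$$
Then $\theta z=\eta/8$, and $v=1-u$ is at least $4\eta$. Therefore
$$z\,\mathrm{KL}(\theta+\phi\|u)\ge z\,\mathrm{KL}(\eta\|v)\ge z\,\frac{(v-\eta)^2}{2v}>Lv\ge v\ln\frac ev\ge\mathrm{Ent}(u),$$
which proves (a).

For $x\le\eta/8$, the number $t=\ln(\eta/(ex))$ is at least $1$. So $\ln(e/x)=t+\ln(e^2/\eta)\le Lt$, and
$$\mathrm{KL}(\eta\|x)\ge\eta t\ge(\eta/L)\ln(e/x).$$
This proves (b). Also $\theta=\Theta(\epsilon/\ln(1/\epsilon))$, as required.

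For (ii), take $\phi=\epsilon/2$, $\theta=1-\epsilon$ and $\gamma=\phi/2$. We have $\mathrm{KL}(1-\phi\|x)\ge(1-\phi)\ln(1/x)-\ln2$, and $\theta+\gamma<1-\phi$. So, for a small enough $z$, the inequality in (b) holds for all $x\le z$. Take $\kappa=\phi z/4$. Then $u<(\theta+\gamma)z\le z$ and $\theta+\phi=1-\phi$. It follows that
$$z\,\mathrm{KL}(\theta+\phi\|u)\ge z(\theta+\gamma)\ln(e/u)>u\ln(e/u)\ge\mathrm{Ent}(u),$$
which proves (a).

It remains to build a pool from a $(b,K)$-nonblocking layout. For a suitable $C_0$ and large $N$,
$$b(M-K-m)\ge\theta Nd-C_0(N+m)\ln d=H>0 .$$

Some bundles are *marked*. A marked bundle is *open* if it has fewer than $b$ requests. We maintain that every bundle with a request is marked, and that every type labels an open bundle. Initially one bundle per type is labelled and marked.

A request for type $i$ is addressed to an open bundle labelled $i$, and is routed by the nonblocking rule. If $i$ then has no open bundle, we label an unmarked bundle with $i$ and mark it. If this leaves no unmarked bundle, the epoch ends. We then unmark all bundles except those with requests and one open bundle per type. At most $K+m$ marks remain.

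An epoch has at most $M$ labellings, and hence at most $Mr\le Nd$ fetches. A completed epoch has at least $M-K-m$ labellings. When type $i$ receives its $j$-th new bundle of the epoch, it already has at least $j$ marked bundles, all of them full. Hence $\mathrm{peak}_i\ge jb$. Summing over types gives $\sum_i\mathrm{peak}_i\ge b(M-K-m)\ge H$. ∎

**Remark 2.** A labelling never overwrites a slot that is in use. If only idle servers may be written to, as in [1], each write can wait until its server becomes idle.

### D. Proof of Theorem 2

The proof has three steps.

1. With high probability, the requests of the block satisfy four regularity conditions (Lemma 4).
2. Under these conditions few tickets enter $Q$, so the main pool makes few fetches (Lemma 5).
3. Each epoch of the reserve pool requires many requests of a rare kind (Lemma 6).

Choose $w\ge1$ with $\psi(w)\le\nu/8$, and put $a_i=\lceil10\lambda_i+2\ln d\rceil$. A *block request* is one that arrives in the block under study. A block request of type $i$ is *crowded* if it finds at least $a_i$ active block requests of type $i$ on arrival.

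Let $\mathcal G$ be the event that the following hold just before every arrival of the block.

- (G1) Fewer than $(\rho+\epsilon)n$ requests are active.
- (G2) At most $\nu n/4$ active requests have age greater than $w$.
- (G3) At most $\nu n/4$ active requests are crowded.
- (G4) At most $2wn$ requests arrived in the last $w$ time units.

**Lemma 4.** *There is $c_2>0$, depending only on $\rho$ and $\delta$, such that $\mathbb P(\mathcal G^c)\le4nTe^{-c_2n}$.*

*Proof.* Fix a time in the block. The counts in (G1), (G2) and (G4) are Poisson, with means at most $\rho n$, $\nu n/8$ and $wn$ respectively. Each of these conditions therefore fails with probability $e^{-\Omega(n)}$.

For (G3), let $X_i$ count the active block requests of type $i$, and let $Z_i\le X_i$ count the crowded ones. At every time, $X_i$ is Poisson with mean at most $\lambda_i$. Whether a request is crowded is independent of its own service time, so
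$$\mathbb P(Z_i>0)\le\mathbb EZ_i\le\lambda_i\,\mathbb P(\mathrm{Poi}(\lambda_i)\ge a_i)\le e^{e\lambda_i-a_i}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb Ee^{Z_i}\le1+\big(\mathbb Ee^{2X_i}\,\mathbb P(Z_i>0)\big)^{1/2}\le1+e^{((e^2-1+e)\lambda_i-a_i)/2}\le1+1/d .$$
The $Z_i$ are independent. Hence (G3) fails with probability at most $e^{m/d-\nu n/4}$, which is at most $e^{-\nu n/8}$ by Assumption 2.

Since arrivals are Poisson, the expected number of arrivals that see a violation is $\rho n$ times the integral of the violation probability over the block. This gives the bound. ∎

**Lemma 5.** *On $\mathcal G$, no block request is deferred, and the main pool makes at most $2N_1d$ fetches in the block.*

*Proof.* The first claim follows from (G1) and (1).

Let $x_i$ be the number of type-$i$ requests in service at the start of the block. Call a ticket $(i,j)$ a *core ticket* if $j\le x_i+a_i$. A block request that is not crowded receives a core ticket. The number of core tickets is at most
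$$R=n+\sum_ia_i\le14\alpha n\ln d .$$

A *run* is a sequence of consecutive alarms in the block, none of which causes a reset except possibly the last. We claim that a run adds at most $H_1/8$ tickets to $Q$.

Let $t_1$ be the time of the first alarm of the run. Let $t_{l+1}$ be the time of its first alarm after $t_l+w$. Just before $t_{l+1}$, the reserve pool holds $K_2\ge\nu n$ requests. By (G2) and (G3), at least $\nu n/2$ of them arrived after $t_l$ and are not crowded. These requests hold distinct core tickets.

Each of these tickets was outside $Q$ when its request arrived, since the request was sent to the reserve pool. The set $Q$ only grows during the run, so the ticket was also outside $Q$ just after $t_l$. It belongs to $Q$ once the additions at $t_{l+1}$ have been made. Each step from $t_l$ to $t_{l+1}$ thus adds at least $\nu n/2$ new core tickets, and there are at most $1+2R/(\nu n)$ times $t_l$.

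Every alarm of the run lies in some interval $[t_l,t_l+w]$. A ticket added in this interval belongs to a request that was in service just before $t_l$, or that arrived between $t_l$ and the last alarm of the interval. By (G4), there are at most $(2w+2)n$ such requests. So the run adds at most
$$\Big(1+\frac{2R}{\nu n}\Big)(2w+2)n=O(\alpha n\ln d)$$
tickets. By (1) and Assumption 2, this is at most $H_1/8$, as claimed.

After one reset, a second reset would require a run that adds more than $H_1/4$ tickets. So the block has at most one reset, and at most $H_1/4$ tickets are added in all.

A request that is in the main pool during the block was in service at its start, or holds a ticket that was in $Q$ at its start, or holds a ticket added during the block. Such requests use at most $n+H_1/4+H_1/4<H_1$ distinct tickets. Simultaneous requests hold distinct tickets, so this number bounds $\sum_i\mathrm{peak}_i$ for any epoch inside the block.

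Hence no completed epoch of the main pool lies inside the block, and at most two of its epochs meet the block. ∎

**Lemma 6.** *The expected number of fetches of the reserve pool in the block is at most $2N_2d+nT\pi_\lambda((1-\delta)B_*)$.*

*Proof.* Put $B=(1-\rho-7\epsilon)nd$, and take $(\ell_i)$ from Lemma 1(b). A block request of type $i$ is *exceptional* if it finds at least $\ell_i$ active block requests of type $i$ on arrival. The number $F$ of exceptional requests satisfies
$$\mathbb EF\le T\sum_i\lambda_i\,\mathbb P(\mathrm{Poi}(\lambda_i)\ge\ell_i)\le nT\pi_\lambda(B).$$

Consider a completed epoch of the reserve pool that lies inside the block. For each $i$, take the simultaneous requests that attain $\mathrm{peak}_i$. Over all types, at most $n$ of these arrived before the epoch. Among the remaining ones of type $i$, all but the earliest $\ell_i$ are exceptional. By (1) and Assumption 2, the epoch therefore contains at least
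$$H_2-n-(B+m)\ge\epsilon nd$$
exceptional requests.

At most two other epochs meet the block. So the pool makes at most $N_2d\,(2+F/(\epsilon nd))\le2N_2d+F/\epsilon$ fetches.

Finally, $(1-\delta)B_*=(1-\rho-10\epsilon)nd$, and Assumption 2 gives $(1+\epsilon)(1-\delta)B_*+A(n+m)\le B$. Lemma 1(c) with $p=1$ now yields $\pi_\lambda(B)/\epsilon\le\pi_\lambda((1-\delta)B_*)$. ∎

*Proof of Theorem 2.* Take $c=c_2/4$, so that $\mathbb P(\mathcal G^c)\to0$. Each arrival costs $O(\ln d)$. By the Cauchy–Schwarz inequality and Lemma 4, the expected cost incurred on $\mathcal G^c$ is at most
$$O(\ln d)\,(nT+1)\,\big(4nTe^{-c_2n}\big)^{1/2}=o(1).$$
Adding the bounds of Lemmas 5 and 6 gives an expected cost of at most $nT\pi_\lambda((1-\delta)B_*)+2nd+o(1)$. On $\mathcal G$, no request is deferred. ∎

### E. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* We may give $\mathcal A$ exactly $\lfloor(1-\delta)d\rfloor$ slots. This number satisfies Assumption 2 once $C$ is increased. Put $\pi=\pi_\lambda((1-\delta/2)B_*)$.

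Since $(1+\delta/2)(1-\delta)\le1-\delta/2$, Theorem 1 with parameter $\delta/2$ gives $\mathbb E\,\mathrm{Cost}^{\mathcal A}\ge nT\pi-nT_0$. Theorem 2 gives $\mathbb E\,\mathrm{Cost}^{\mathrm{RESERVE}}\le nT\pi+3nd$. For large $C$ we have $d\ge T_0$, and the result follows. ∎

*Proof of Corollary 2.* Treat $k$ as a real parameter. Note that $\lambda_m<1$, and put $y=k/\lambda_m\ge k$. We show that, uniformly in $n$,
$$\pi_\lambda(km)=y^{-(1+o(1))k}\qquad\text{as }k\to\infty. \tag{4}$$

For the lower bound, take every $k_i=\lceil k\rceil$. For large $k$, this gives
$$\pi_\lambda(km)\ge e^{-1}\lambda_m^{\lceil k\rceil}/\lceil k\rceil!\ge y^{-(k+1)}.$$

For the upper bound, fix a small $\eta>0$. A type $i\ge my^{-\eta/\beta}$ has $\lambda_i\le\lambda_my^\eta$. Give it $\ell_i=\lceil(1-\eta)k\rceil$. For large $k$, its tail probability is at most $(e\lambda_i/\ell_i)^{\ell_i}\le y^{-(1-3\eta)k}$.

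Give every other type $\ell_i=\lceil2\lambda_i+k\ln y\rceil$. Its tail probability is at most $y^{-k}$. For large $k$,
$$\sum_i\ell_i\le m\big((1-\eta)k+3+ky^{-\eta/\beta}\ln y\big)\le km .$$
Lemma 1(a) completes the proof of (4).

Now let $k=B_*/m$. Apply (4) at $(1\pm\delta/2)k$, and use Theorems 1 and 2 with parameter $\delta/2$. ∎

### F. Proof of Theorem 3

Run one pool of kind (i) on all $n$ servers. By admissibility, it defers no request. By Assumption 2, we have $H\ge3h$ and $h\ge n$.

Consider a completed epoch. Let $y_i$ be the number of copies of type $i$ in the optimal one-slot system at the end of the previous epoch, or at time $0$ for the first epoch. Then $\sum_iy_i\le h$.

Of the requests that attain the peaks, at most $n$ in total arrived before the epoch. The others of type $i$ are simultaneously active. In the optimal system, each of them is either deferred or served on its own server. That server held type $i$ at the start of the epoch or fetched it during the epoch.

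The optimal system therefore pays at least $H-n-h\ge h$ in each completed epoch. The pool pays at most $nd$ in each epoch, including the last one. ∎

### G. Proof of Theorem 4

Put $L=\ln(1/\epsilon)$, $b=\lfloor h/m\rfloor\ge8$, $K=\lfloor(1-\epsilon)n\rfloor$ and $f=n-K$. Our sequence never has more than $b$ active requests of one type. Storing $b$ copies of each type then gives $\mathrm{OPT}_h=0$.

The sequence consists of rounds. As soon as the policy incurs a cost, all active requests end and a new round begins. It suffices to show that every round ends.

A round starts with $K$ requests for distinct types. If there has been no cost, exactly $K$ servers are now busy.

Choose a uniformly random set $S$ of $\sigma=\lceil mL/(4d)\rceil$ types. A given server stores no type of $S$ with probability at least $(1-\sigma/(m-d))^d$. As $n\to\infty$, this tends to $(1-L/(4d))^d>\sqrt\epsilon$. Moreover $\sqrt\epsilon\,(1-\epsilon)\ge3\epsilon/2$. So, for large $n$, there is a set $S$ such that at least $f+1$ busy servers store none of its types.

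End the requests on $f+1$ of these servers. Then issue $f+1$ requests for types in $S$, with at most $b-1$ of each type. This is possible because
$$\sigma(b-1)\ge\frac{hL}{4d}-\frac{mL}{2d}\ge\frac32\,\epsilon n\ge f+1 .$$
The number of active requests never exceeds $K$. At most $f$ of the idle servers store a type of $S$, so the policy must defer or fetch. ∎

## V. Related Work

The adaptive placement problem, the genie-aided benchmark and the Block Change Model come from [1]. So does the principle that performance is governed by what the idle servers store. Our rule of keeping an open bundle for each type is the MYOPIC rule, applied to bundles rather than to single copies.

Servers with several slots and limited bandwidth were studied by Tan and Massoulié [2] and by Leconte, Lelarge and Massoulié [3]. Both papers allow requests to be reassigned during service. The closest model to ours is that of [4], which forbids reassignment and routes each request to a random idle replica. That paper derives loss rates by a mean-field approximation, and proposes adaptive replication rules. Joint replication and matching are also studied in [5], [6], and adversarial paging with several caches in [7]. Tsitsiklis and Xu [8] use random expanders to obtain small queueing delay for uncertain arrival rates. We know of no earlier result in this model that bounds deferrals plus fetches for all adaptive policies and meets the bound for every demand vector.

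Our routing technique comes from the theory of wide-sense nonblocking networks of Feldman, Friedman and Pippenger [9]. Aggarwal et al. [10] and Draganić and Nenadov [11] made this method algorithmic. In particular, [11] sets aside resources for endangered vertices by means of alternating paths. Lemma 2 is a variant of that argument, arranged so that either the load or the usable fraction of each neighborhood can approach one. Embedding in expanders at nearly full occupancy goes back to Haxell [12], and related results on dynamic matching appear in [13]. The epoch argument and the comparison with a smaller cache follow classical work on paging [14], [15].

The new ingredients are the idle-storage lower bound, the division into two pools that meets it, and the ticket rule that finds this division of the traffic without knowing the demand.

## VI. Conclusions

When every fetch is counted and $d\ge C\alpha\ln d$, the cost of serving Poisson demand is governed by the storage on idle servers, through $\pi_\lambda((1-\rho)nd)$. A policy that knows only the load attains this cost for every popularity vector, up to an arbitrarily small fraction of the storage and $O(nd)$ fetches per block.

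The policy is centralized, its constants are large, and we have not evaluated it by simulation. It remains open whether the extra storage in Corollary 1 can be replaced by a constant factor in the cost. The cases of small $d$, of catalogs too large for Assumption 2, and of fetches that take time also remain open.
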